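# Coalescence in structured Markov chains with bounded bias: Polynomial mixing times for lost-sales inventory systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the periodic-review inventory system with lost sales and lead time $L$, operated under a base-stock policy. The known bounds on the time it needs to reach steady state are exponential in $L$. Agrawal and Jia showed that the initial state changes total sales by only a bounded amount, and used this to avoid mixing arguments. We show that their observation can also be used to prove fast mixing.

Let $x$ be the base-stock level and $\gamma$ the probability that a period's demand is at most $x/(L+1)$. For every demand distribution with $\gamma>0$, the trajectories from all initial states become identical after $O(L^{20}\gamma^{-5})$ periods in expectation. The previous bound was $O(L\gamma^{-2L})$, and the chain does not mix when $\gamma=0$. For a fixed distribution with finite mean, and $x/(L+1)$ bounded away from the smallest possible demand, the bound improves to $O(L^4)$. We also give polynomial lower bounds, an exact sampler for the steady state, and an extension to closed and finite-buffer queueing networks with non-exponential service times.

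## 1 Introduction

Policies in operations management are usually judged by their steady-state performance. This is informative only if the system reaches steady state in reasonable time. The same mixing time determines how long a simulation must be warmed up, and how long a learning algorithm must hold a policy before its observations are representative.

A basic system whose mixing time is poorly understood is the inventory model with *lost sales* and a *positive lead time* $L$. Its standard control is the base-stock policy, which reorders whatever was sold. The resulting Markov chain records all outstanding orders, so its state space is $L$-dimensional and may be continuous. Huh, Janakiraman, Muckstadt and Rusmevichientong [10] proved that it is ergodic, with a mixing time bound exponential in $L$. We ask whether the chain really needs that long.

There are two obstacles. First, the chain is not reversible, and its stationary distribution is unknown in general. Second, the natural coupling waits for $L$ consecutive periods without a lost sale. If the base-stock level per period of lead time is below mean demand by a fixed margin, this event has exponentially small probability. A better estimate of the same coupling therefore cannot help.

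Agrawal and Jia [1] found a way around the question. They proved that two copies of the system facing the same demands have cumulative sales within $O(x)$ of each other, whether or not they ever meet. This bounds the bias of the policy, which suffices for learning with linear costs. It does not say when the state itself is forgotten.

Our main insight is that bounded dependence on the initial state, together with large fluctuations, forces trajectories to meet. Cumulative sales are the value of an optimal path in a random network. In this language, the argument of [1] says that the optimal paths between all choices of endpoints have nearly the same value. If two trajectories have not met, then two of these paths are disjoint. By the van den Berg–Kesten inequality, two disjoint paths both beat the median optimal value with probability at most $1/4$. Once the optimal value fluctuates by much more than $x$, however, *all* the optimal paths beat the median with probability close to $1/2$. So the trajectories meet with probability at least about $1/4$.

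This argument uses neither a regeneration event nor the stationary distribution. It also applies to other systems whose dynamics consist of maxima and sums.

**Organization.** The rest of this section gives the model, the results and the related work. Section 2 develops the path formulation and the key lemmas. Section 3 describes the exact sampler, Section 4 proves the main bounds, and Section 5 concludes. Supporting estimates, the lower bounds and the extension to queueing networks are proved in the appendices.

### 1.1 Problem formulation

Fix a lead time $L\ge1$ and a base-stock level $x>0$. Demands $d_1,d_2,\dots$ are independent and nonnegative, with common distribution function $F$. As in [1], the state $\mathbf s_t=(s_t(0),\dots,s_t(L))$ lists the on-hand inventory and then the outstanding orders. It lies in the set $\mathcal S^x$ of nonnegative vectors whose entries sum to $x$. Sales in period $t$ are $y_t=\min\{s_t(0),d_t\}$, and

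$$\mathbf s_{t+1}=\big(s_t(0)-y_t+s_t(1),\ s_t(2),\ \dots,\ s_t(L),\ y_t\big).\tag{1}$$

The cost of period $t$ is $h(s_t(0)-y_t)+p(d_t-y_t)$, where $h,p>0$. A *best base-stock level* minimizes the long-run average expected cost. Throughout, we write

$$n=L+1,\qquad r=x/n,\qquad \gamma=F(r).$$

**Coalescence time.** Run (1) from every initial state with the same demands, and define

$$\tau=\min\{T:\ \mathbf s_{T+1}\text{ is the same for all }\mathbf s_1\in\mathcal S^x\}.$$

Disjoint time intervals give independent chances to coalesce. Hence

$$\Pr(\tau>kT)\le\Pr(\tau>T)^k,\qquad \mathbb E[\tau]\le T/\Pr(\tau\le T).\tag{2}$$

### 1.2 Main results

The first theorem assumes nothing about demand beyond the condition under which [10] proved ergodicity.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $L$, $x$ and $F$ with $\gamma>0$,*
$$\mathbb E[\tau]\le C\,L^{20}\gamma^{-5}.$$

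The exponent is much smaller when the distribution is fixed. Let $\underline d$ denote the smallest point of the support of $F$.

**Theorem 2.** *Let $F$ have finite mean $\mu$, and let $r_0>\underline d$. There is a constant $C(F,r_0)$ such that, for all $L$ and all $x\ge r_0(L+1)$,*
$$\mathbb E[\tau]\le C(F,r_0)\,L^4.$$
*If $F(\underline d)<p/(p+h)$, then $r_0$ can be chosen so that this covers every best base-stock level for all large $L$.*

**Corollary 3.** *If $\gamma>0$, the chain has a unique stationary distribution $\pi$, and the following hold.*

1. *From any initial state, the chain is within total variation distance $2^{-k}$ of $\pi$ after $k\lceil2\mathbb E[\tau]\rceil$ periods.*
2. *For any measurable $f:\mathcal S^x\to[0,1]$ and any $T$, the initial state changes $\mathbb E\sum_{t\le T}f(\mathbf s_t)$ by at most $\mathbb E[\tau]$.*
3. *Algorithm 1 returns an exact sample from $\pi$ using an expected $O(L^2+L\,\mathbb E[\tau])$ demand draws and arithmetic operations.*

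Part 2 gives a polynomial bias bound for every bounded performance measure, including stockout probabilities and nonlinear costs.

For the lower bounds, let $\bar\Delta(t)$ be the supremum, over pairs of initial states, of the total variation distance between the two laws of $\mathbf s_{t+1}$. Note that $\bar\Delta(t)\le\Pr(\tau>t)$.

**Proposition 4.**

1. *If $\gamma=0$, then $\bar\Delta(t)=1$ for all $t$.*
2. *For every $L\ge50$ and $\gamma\in(0,1/2]$, there is an instance with $\bar\Delta(t)\ge3/4$ for all $t\le L^3/(4096\gamma)$.*
3. *Fix $F$ with finite mean $\mu$, and fix $r\in(0,\mu)$. For some $c>0$, $\bar\Delta(\lfloor cL^2\rfloor)\to1$ as $L\to\infty$.*

The worst-case mixing time is therefore polynomial in $L$ and $1/\gamma$. We do not determine its exact degree.

Our last result concerns stochastic event graphs [4]. There are $N$ stations joined by directed arcs, and arc $(j,i)$ holds an integer number $m_{ji}\ge0$ of tokens. Every station has a loop with one token, and every directed cycle holds at least one token. The $k$-th service at station $i$ ends at time

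$$X_i(k)=S_i(k)+\max_{\text{arcs }(j,i)}X_j(k-m_{ji}),\qquad k\ge1.$$

The service times $S_i(k)\ge0$ are independent, with a law that depends only on $i$. The values $X_j(k)$ with $k\le0$ form the initial condition. Examples include closed cyclic networks, and saturated production lines with finite buffers and blocking before service.

**Theorem 5.** *Suppose that in-degrees are at most $\Delta$, each arc holds at most $D$ tokens, and each station can reach each other along arcs holding at most $D$ tokens in total. Suppose that mean service times are at most $\mu$, and that for some $q,g>0$ and thresholds $b_i$,*
$$\Pr(S_i(1)\ge b_i)\ge q,\qquad \Pr(S_i(1)>b_i-g)\le\frac1{16\Delta^2}.$$
*Let $\tau$ be the least $T$ such that, for any two initial conditions, $X_i(k)-X'_i(k)$ is constant over all $i$ and all $k>T-D$. Then, for an absolute constant $C$,*
$$\mathbb E[\tau]\le C\,N^3D^4(1+\mu/g)^2/q.$$

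Suitable $q,g,b_i$ exist whenever no service distribution has an atom at the upper end of its support.

### 1.3 Comparison to related work

The closest result is that of Huh et al. [10]. They observe that $2L$ consecutive demands of at most $r$ erase the initial state, which gives $\mathbb E[\tau]=O(L\gamma^{-2L})$. Zhang, Chao and Shi [16] build a learning algorithm on regeneration cycles, and its regret constant is also exponential in $L$. The guarantees in [1] and in later learning work [2, 11] concern cumulative cost. Arts et al. [3] approximate the steady state by aggregation. We know of no earlier subexponential mixing bound for this chain under general demand. Recursion (1) also describes the overshoot and regular orders of a dual-index policy in dual sourcing [15], so our bounds apply to that process as well.

The max-plus description of such systems is classical [4]. Mairesse [12] characterized coupling in finite time through matrix products of rank one, which we call separable. Theorem 5 bounds the time until such a product appears.

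Several tools come from percolation. Lemma 9 is the van den Berg–Kesten inequality [7], which Basu, Hoffman and Sly [5] used to limit the number of disjoint geodesics. The perturbation in Lemma 11 follows Chatterjee [8] and Bates and Chatterjee [6]. Schmid and Sly [14] deduce the mixing time of an exactly solvable particle system from coalescence of geodesics. Dembin, Elboim and Peled [9] prove quantitative coalescence in planar first-passage percolation with absolutely continuous weights. Our main new step is Lemma 10, which combines [7] with the boundedness found in [1]. It needs no exact solvability, density or planarity.

## 2 Path formulation and some key technical results

Write the initial orders as past sales, $y_{i-L}:=s_1(i)$ for $1\le i\le L$. Then

$$\mathbf s_t=\Big(x-\sum_{k=1}^Ly_{t-k},\ y_{t-L},\dots,y_{t-1}\Big).$$

Define $H_t$ for $t\ge-L$ by $H_0=0$ and $H_t-H_{t-1}=r-y_t$, and let $w_t=r-d_t$. Substituting into $y_t=\min\{s_t(0),d_t\}$ gives

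$$H_t=\max\{H_{t-1}+w_t,\ H_{t-n}\},\qquad t\ge1.\tag{3}$$

Note that $w_t\le r$ and $\Pr(w_t\ge0)=\gamma$.

**Definition (Crossings).** A *window* is an integer interval $(t_0,t_1]$ of length at least $n$. Its graph has vertices $t_0-L,\dots,t_1$. For each $t\in(t_0,t_1]$ it has a *step* $t-1\to t$ of gain $w_t$, and a *jump* $t-n\to t$ of gain $0$.

The first $n$ vertices are *entries*, and the last $n$ are *exits*. A *crossing* is a directed path from an entry to an exit. Let $A(i,j)$ be the largest gain of a crossing from $i$ to $j$, or $-\infty$ if there is none. The *best gain* and the *spread* are

$$G=\max_{i,j}A(i,j),\qquad \operatorname{sp}(A)=G-\min_{i,j}A(i,j).$$

A crossing with gain $G$ is a *best crossing*. We call $A$ *separable* if $A(i,j)=\alpha_i+\beta_j$ for real numbers $\alpha_i,\beta_j$.

**Lemma 6.** *If the matrix $A$ of the window $(0,T]$ is separable, then $\tau\le T$.*

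*Proof.* Unrolling (3) gives, for each exit $j$,
$$H_j=\max_i\{H_i+A(i,j)\}=\beta_j+\max_i\{H_i+\alpha_i\}.$$
So the increments of $H$ on $[T-L,T]$ do not depend on $\mathbf s_1$. These increments determine $\mathbf s_{T+1}$. ∎

We use two properties of the graph repeatedly.

*Splitting.* If a window is cut at $t$ into two windows, every crossing splits at its last vertex $\le t$ into crossings of the two parts. Conversely, crossings with matching endpoints can be concatenated.

*Columns.* The *column* of a vertex is its residue modulo $n$. Each column contains one entry and one exit. Jumps lead, at zero gain, to any later vertex of the same column. A step advances the column by one, so any stretch with $L$ steps visits every column.

Now declare period $t$ *open* if $w_t$ lies in a given set of probability $\theta>0$. The *greedy path* from $v$ steps from its current vertex $u$ if period $u+1$ is open, and jumps otherwise.

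**Lemma 7 (Greedy paths).** *The $k$-th step of the greedy path ends at $v+k+n\Phi_k$, where $\Phi_k$ is a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each with mean $(1-\theta)/\theta$. Any path that starts at $v$, or later in the same column, and steps only in open periods takes its $k$-th step no earlier.*

*Proof.* The greedy path inspects a new period at each move, which gives the first claim. The $k$-th steps of the two paths end in the same column, and the greedy path takes the first open period available to it there. The second claim follows by induction. ∎

### 2.1 Bound on spread

Let $\ell=\lceil2000n^2/\gamma\rceil$. A window $(t,t+\ell]$ is *good* if it contains a path from $t$ with $2n$ steps, all of nonnegative gain. We call this path a *connector*. By Lemma 7 with $\theta=\gamma$, the greedy path takes $2n$ such steps in expected time at most $2n^2/\gamma$. Hence

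$$\Pr(\text{a given window of length }\ell\text{ is good})\ge0.999.\tag{4}$$

The next lemma is a path version of the bound on cumulative sales in [1, Appendix B].

**Lemma 8 (Bounded spread).** *Let $T\ge\ell+n$ and $\eta\ge0$. Suppose that $(0,\ell]$ and $(T-\ell,T]$ are good, and that $w_t\le\eta$ in both. Then the matrix of $(0,T]$ satisfies $\operatorname{sp}(A)\le2L\eta$. In particular, $\operatorname{sp}(A)\le2x$ whenever the two windows are good.*

*Proof.* In a good window, every entry is joined to every exit with nonnegative gain. Jump onto the connector within its first $L$ steps, follow it to the column of the exit, and then jump to the exit.

Suppose also that gains in this window are at most $\eta$. We claim that any crossing $P$ of it can be given any other entry at a loss of at most $L\eta$. If $P$ has at least $L$ steps, jump from the new entry onto $P$ within its first $L$ steps. Otherwise $P$ has gain at most $L\eta$, and we use the connector instead. The exit can be changed in the same way.

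Now take a best crossing of $(0,T]$. Change its entry inside the first window, and then its exit inside the last. For the final statement, take $\eta=r$. ∎

### 2.2 From bounded spread to separability

The next three lemmas hold in any *random network*. This is a finite acyclic directed graph with designated entries and exits, and at least one crossing. Certain edges or vertices, called *sites*, carry independent real random variables $\omega_1,\dots,\omega_M$. The gain of a path is the sum over its sites. We define $A$, $G$ and $\operatorname{sp}(A)$ as before.

**Lemma 9 ([7]).** *For every $u$, the probability that two vertex-disjoint crossings both have gain above $u$ is at most $\Pr(G>u)^2$.*

*Proof.* We give the standard splitting argument. Let $\omega'$ be an independent copy of $\omega$. Let $E_k$ be the event that some vertex-disjoint crossings $P,P'$ both have gain above $u$, where $P$ reads $\omega$, while $P'$ reads $\omega'$ at sites $1,\dots,k$ and $\omega$ elsewhere.

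Condition on everything except $\omega_k$ and $\omega'_k$. Let $I$ be the set of values at site $k$ for which some pair with $P'$ avoiding that site succeeds. Define $I'$ likewise, with $P$ avoiding it. Then
$$E_{k-1}=\{\omega_k\in I\cup I'\},\qquad E_k=\{\omega_k\in I\}\cup\{\omega'_k\in I'\}.$$
Both $I$ and $I'$ are upward closed, so one contains the other. Therefore $\Pr(E_{k-1})\le\Pr(E_k)$. Finally, $E_M$ implies that $G(\omega)>u$ and $G(\omega')>u$. ∎

Write $Q(G;W)=\sup_u\Pr(u\le G\le u+W)$ for the concentration function of $G$.

**Lemma 10 (Coalescence lemma).** *In any random network, and for any $W\ge0$,*
$$\Pr(A\text{ is separable})\ \ge\ \tfrac14-Q(G;W)-\Pr(\operatorname{sp}(A)>W).$$

*Proof.* Let $u$ be a median of $G$, so that $\Pr(G\ge u)\ge\frac12\ge\Pr(G>u)$. The event $\{G>u+W,\ \operatorname{sp}(A)\le W\}$ has probability at least
$$\tfrac12-Q(G;W)-\Pr(\operatorname{sp}(A)>W).$$
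On this event every $A(i,j)$ exceeds $u$. Remove from it the event in Lemma 9, which has probability at most $\frac14$.

On what remains, an optimal crossing from $i$ to $j$ and an optimal crossing from $i'$ to $j'$ always share a vertex. Exchanging their continuations at that vertex gives
$$A(i,j')+A(i',j)\ge A(i,j)+A(i',j').$$
Interchanging $j$ and $j'$ gives the reverse inequality. For fixed $i',j'$ we obtain $A(i,j)=A(i,j')+A(i',j)-A(i',j')$, so $A$ is separable. ∎

### 2.3 Anti-concentration of the best gain

The best gain fluctuates if a best crossing uses many sites that could have been better.

**Lemma 11.** *Let $q,g>0$, and let $b_e$ be thresholds with $\Pr(\omega_e\ge b_e)\ge q$. Call site $e$ improvable if $\omega_e\le b_e-g$. Suppose that, with probability at least $1-\zeta$, some best crossing uses at least $m$ improvable sites, where*
$$m\ge4\cdot10^4\,(1+W/g)\sqrt{M/q}.\tag{5}$$
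*Then $Q(G;W)\le\zeta+0.02$.*

*Proof.* Let $\varepsilon=0.01\sqrt{q/M}$. Independently at each site, with probability $\varepsilon$, replace $\omega_e$ by $\max\{\omega_e,\omega'_e\}$. Here $\omega'_e$ is an independent copy conditioned to be at least $b_e$. Call the result $\tilde\omega$, and its best gain $\tilde G$.

With respect to the law of $\omega_e$, this maximum has a density $f\le1+1/q$. So $\tilde\omega_e$ has density $1+\varepsilon(f-1)$, whose second moment is at most $1+\varepsilon^2/q$. The total variation distance between the laws of $\tilde\omega$ and $\omega$ is therefore at most
$$\tfrac12\big(e^{M\varepsilon^2/q}-1\big)^{1/2}\le0.01.$$

Given $\omega$, fix a best crossing with at least $m$ improvable sites, if one exists. The number of these sites that are replaced is binomial with mean $\lambda\ge400(1+W/g)$. By Chebyshev's inequality, it exceeds $\lambda/2$ with probability at least $0.99$. Each such replacement adds at least $g$, and no site decreases. So $\tilde G>G+W$ with probability at least $0.99-\zeta$. Hence, for every $u$,
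$$\Pr(G\ge u)\le\Pr(\tilde G>u+W)+\zeta+0.01\le\Pr(G>u+W)+\zeta+0.02.\qquad∎$$

## 3 Algorithm design

We turn a bound on $\tau$ into an exact sampler using coupling from the past [13].

**Challenges and main ideas.** The sampler must detect that a continuum of trajectories has coalesced. It is enough to follow the $n$ *corner states*, in which a single coordinate equals $x$.

**Lemma 12.** *If the trajectories from the corner states agree at time $T+1$, then all trajectories do.*

*Proof.* Cumulative sales $Y_t=rt-H_t$ satisfy $Y_t=\min\{Y_{t-1}+d_t,\ Y_{t-n}+x\}$. On $[-L,0]$, the sequence $Y$ is nondecreasing and rises by at most $x$. On that interval, therefore,
$$Y_t=\min_{-L\le i\le0}\{Y_i+Y^i_t\},\qquad\text{where } Y^i_t=x\,\mathbf 1\{t>i\}.$$
Each $Y^i$ has the increments of a corner state. The recursion commutes with minima and with adding constants, so the identity persists when each $Y^i$ is extended by it. If the corner trajectories agree, the $Y^i$ differ by constants on $[T-L,T]$. Then $Y$ has the same increments there. ∎

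**Algorithm 1 (Exact sampling from the steady state).** Start with $T=n$.

1. Draw $d_{-T+1},\dots,d_0$, keeping all values drawn earlier.
2. Run (1) through these demands from each corner state.
3. If the final states agree, output that state. Otherwise double $T$ and return to step 1.

*Proof of Corollary 3.* Theorem 1 gives $\mathbb E[\tau]<\infty$. The least $T$ for which $d_{-T+1},\dots,d_0$ erase the initial state has the same law as $\tau$. So the algorithm stops, and its output is a function of $(d_0,d_{-1},\dots)$. One more transition gives the same function of $(d_1,d_0,\dots)$. The output law $\pi$ is therefore stationary.

Coupling any trajectory with a stationary one, and using (2) with Markov's inequality, proves uniqueness and part 1. Two trajectories differ in at most $\tau$ periods, which proves part 2. With orders stored in a queue, a round of the algorithm costs $O(LT)$ operations. Summing over the doublings proves part 3. ∎

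## 4 Coalescence analysis: Proofs of Theorems 1 and 2

By (2) and Lemma 6, it suffices to find $T$ of the stated order for which either $\Pr(\tau\le T)\ge1/8$, or the matrix of $(0,T]$ is separable with probability at least $1/8$.

The easy cases follow from the observation in [10]:

$$\tau\le2L\quad\text{if every }n\text{ consecutive demands among }d_1,\dots,d_{2L}\text{ sum to at most }x.\tag{6}$$

Indeed, for $L<t\le2L$ we then have $s_t(0)\ge x-\sum_{k=1}^Ld_{t-k}\ge d_t$. So $y_t=d_t$ in these periods, and they determine $\mathbf s_{2L+1}$.

### 4.1 Proof of Theorem 1

Lemma 11 alone is not enough, because a best crossing may step only in periods whose gain is nearly maximal. We show that in this case $G$ is close to a renewal count, which also fluctuates.

If $\gamma>1-1/n$, then (6) gives $\Pr(\tau\le2L)\ge\gamma^{2L}\ge e^{-2}>1/8$. So assume $\gamma\le1-1/n$, and set

$$J=10^7n^2,\qquad B=J\ell,\qquad q=\frac1{1000B},\qquad \delta=\frac nB.$$

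A *block* is a window of length $B$, viewed as $J$ consecutive windows of length $\ell$.

Choose $\eta$ with $\Pr(w_1>\eta)\le q\le\Pr(w_1\ge\eta)$. Since $\gamma>q$, we have $\eta\ge0$. If $\eta=0$, then with probability at least $0.998$ the window $(0,\ell]$ is good and has no positive gain. Its matrix is then identically zero, hence separable.

Otherwise, rescale the gains so that $\eta=1$. By (4) and Lemma 8, for every $T\ge B$ the matrix of $(0,T]$ satisfies

$$\Pr(\operatorname{sp}(A)>2n)\le0.002+2\ell q\le0.003.\tag{7}$$

Call period $t$ open if $w_t>1-\delta$. The probability $\theta$ of being open satisfies $0<\theta\le\gamma\le1-1/n$.

Call a crossing *tight* if it has the largest gain for its endpoints and, subject to that, the most steps. When a tight crossing is split, its pieces are tight.

A tight crossing of a good window contains a step. Otherwise it would have gain $0$ and endpoints in the same column. Following the connector for $n$ steps would then join the same endpoints with nonnegative gain and more steps.

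Let $\mathcal H$ be the event that the block $(0,B]$ has a tight crossing that steps only in open periods.

**Case 1: $\Pr(\mathcal H)\ge0.99$.** Take $T=B$. Let $\mathcal E$ be the event that all of the following hold:

- $\mathcal H$ occurs;
- the first and last of the $J$ windows are good;
- at least half of the $J$ windows are good;
- $w_t\le1$ throughout the block.

By (4) and Markov's inequality,
$$\Pr(\mathcal E^c)\le0.01+0.002+0.002+0.001=0.015.$$

Let $\nu$ be the number of steps that the greedy path from $0$ completes by time $B$. On $\mathcal E$, take a tight crossing as in $\mathcal H$, and let $k$ be its number of steps. It steps in every good window, so $k\ge J/2$. It reaches the column of $0$ within $L$ steps, so $k\le\nu+L$ by Lemma 7. Its gain is at most $k$, and is at least $G-2L$ by Lemma 8.

The greedy path itself has gain at least $(1-\delta)\nu\ge\nu-n$. Thus, on $\mathcal E$,

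$$\nu\ge J/4,\qquad \nu-n\le G\le\nu+3L.$$

If also $u\le G\le u+2n$, then $k_0\le\nu<k_0+6n$, where $k_0=\lceil\max\{J/4,\ u-3L\}\rceil$. By Lemma 13 in Appendix A, this has probability at most $15n/\sqrt{J/4}\le0.01$.

Hence $Q(G;2n)\le0.025$. By (7) and Lemma 10, $A$ is separable with probability at least $0.22$.

**Case 2: $\Pr(\mathcal H)<0.99$.** Take $T=KB$ with $K=10^{18}B^4$. The translates of $\mathcal H$ to the $K$ blocks are independent. By Chebyshev's inequality, at least $K/200$ of them fail with probability at least $0.99$.

Choose a best crossing of $(0,T]$ with the most steps. It is tight, so it uses a period with $w_t\le1-\delta$ in each block where the event fails.

Apply Lemma 11 with $b_e=1$, $g=\delta$, $W=2n$, $M=KB$ and $m=K/200$. Condition (5) reads
$$K/200\ge4\cdot10^4(1+2B)\,B\sqrt{1000K},$$
which holds by the choice of $K$. So $Q(G;2n)\le0.03$. By (7) and Lemma 10, $A$ is separable with probability at least $0.21$.

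In both cases $T=O(B^5)$. Since $B=O(L^4/\gamma)$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

We have $\gamma\ge F(r_0)>0$. So (6) handles bounded $L$, and also deterministic demand. If $r\ge4\mu$, Markov's inequality gives $\Pr(d_1+\dots+d_{2L}\le x)\ge1/2$, and (6) applies again. We may therefore assume that $n$ is large, $F(\underline d)<1$, and $r_0\le r\le4\mu$.

Lemmas 14 and 15 in Appendix B provide constants $c_1,\delta>0$, depending only on $F$ and $r_0$, with the following property. For $T\ge n^3$, with probability at least $0.98$, every best crossing has at least $c_1T/n$ steps in periods with $d_t>\underline d+2\delta$.

Apply Lemma 11 with
$$b_e=r-\underline d-\delta,\qquad g=\delta,\qquad q=F(\underline d+\delta)>0,\qquad M=T,\qquad W=2x\le8\mu n.$$
Condition (5) follows from
$$c_1T/n\ge4\cdot10^4(1+8\mu n/\delta)\sqrt{T/q},$$
which holds for $T=\lceil Cn^4\rceil$ with $C=C(F,r_0)$ large.

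Thus $Q(G;2x)\le0.04$. By (4) and Lemma 8, $\Pr(\operatorname{sp}(A)>2x)\le0.002$. Lemma 10 shows that $A$ is separable with probability at least $0.2$. The statement about best base-stock levels is Lemma 16. ∎

## 5 Conclusions

A lost-sales system under a base-stock policy forgets its initial state in time polynomial in $L$ and $1/\gamma$, whenever it mixes at all. This holds even when the classical regeneration event takes exponential time. The proof starts from the bounded effect of the initial state found by Agrawal and Jia, and shows that it is incompatible with long-lived disjoint optimal paths.

The exact exponents remain open. The worst-case exponent of $L$ lies between $3$ and $20$. For fixed $F$ and fixed $r\in(\underline d,\mu)$, it lies between $2$ and $4$. By Lemma 10, better estimates of either the spread or the fluctuations would improve the upper bounds.

## A Anti-concentration bound for the greedy path

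**Lemma 13.** *Let $0<\theta\le1-1/n$, and let $\nu$ count the steps completed by time $B$ on the greedy path from $0$. For every integer $k\ge2$,*
$$\Pr(k\le\nu<k+6n)\le15n/\sqrt k.$$

*Proof.* Let $\varphi$ be the characteristic function of one geometric variable in Lemma 7. For $|z|\le\pi$,
$$|\varphi(z)|^{-2}=1+\frac{4(1-\theta)}{\theta^2}\sin^2\frac z2\ge1+az^2,\qquad a=\frac{4(1-\theta)}{\pi^2\theta^2}.$$
Fourier inversion and Bernoulli's inequality give
$$\max_j\Pr(\Phi_k=j)\le\frac1{2\pi}\int_{\mathbb R}\frac{dz}{1+kaz^2/2}=\frac1{\sqrt{2ka}}\le\frac{1.2\,\theta}{\sqrt{k(1-\theta)}}.$$

The event in the lemma is
$$\{k+n\Phi_k\le B<k+6n+n\Phi_{k+6n}\}.$$
The increment $R=\Phi_{k+6n}-\Phi_k$ is independent of $\Phi_k$. Given $R$, the event confines $\Phi_k$ to $R+6$ integers. Since $\mathbb E[R]=6n(1-\theta)/\theta$, its probability is at most
$$\frac{7.2}{\sqrt k}\Big(n\sqrt{1-\theta}+\frac\theta{\sqrt{1-\theta}}\Big)\le\frac{7.2(n+\sqrt n)}{\sqrt k}\le\frac{15n}{\sqrt k}.\qquad∎$$

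## B Proof details for Theorem 2

In this appendix $F$ has finite mean and $\theta:=F(\underline d)<1$. Put $e_t=d_t-\underline d$ and $\kappa_0=\theta/(1-\theta)$. A path that steps only when $e_t=0$ makes about $\kappa_0$ steps per jump at best. We show that best crossings make more steps than this, and so must often step at larger demands.

**Lemma 14.** *Given $r_0>\underline d$, there are $\kappa>\kappa_0$ and $n_0$ such that the following holds for all $n\ge n_0$, $r\ge r_0$ and $T\ge n^3$. With probability at least $0.99$, every best crossing of $(0,T]$ has at least $\kappa T/n$ steps.*

*Proof.* Let $\rho=r-\underline d$, $\rho_0=r_0-\underline d$ and $\hat w_t=1-e_t/\rho_0$. Then $\rho\hat w_t\le w_t\le\rho$. So it suffices to find a crossing on which $\sum\hat w_t\ge\kappa T/n$.

From a vertex $v$, consider the values $e_{v+1+jn}$ for $j\ge0$. We choose an index $f$, make $f$ jumps, and then step. Write $\hat w$ for the value collected.

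- If $\theta=0$, let $f$ be the first index with $e\le\rho_0/2$, and set $M_0=0$. Then $\mathbb E[\hat w]\ge1/2$ and $\mathbb E[f]<\infty$.
- If $\theta>0$, let $f$ be the first index below $M_0$ with $e=0$, or $f=0$ if there is none. Then
$$\mathbb E[\hat w]=1-(1-\theta)^{M_0}\frac{\mathbb E[e\mid e>0]}{\rho_0},\qquad \mathbb E[f]=\frac1{\kappa_0}-(1-\theta)^{M_0}\Big(M_0+\frac1{\kappa_0}\Big).$$
  Fix an integer $M_0$ with $\kappa_0M_0>\mathbb E[e\mid e>0]/\rho_0$.

In both cases $\mathbb E[\hat w]>\kappa_0\mathbb E[f]$. Choose $\kappa_1>\kappa>\kappa_0$ with $\mathbb E[\hat w]>\kappa_1\mathbb E[f]$.

A *lap* consists of $n$ applications of this rule followed by $M_0$ jumps. The applications within a lap inspect different columns, and no inspected period lies beyond the end of the lap. So in successive laps from vertex $0$, all the pairs $(f,\hat w)$ are independent, with a common law that does not depend on $n$.

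A lap has mean value $n\mathbb E[\hat w]$ and mean duration $\Lambda=n(1+M_0+n\mathbb E[f])$. For large $n$, their ratio is at least $\kappa_1/n$. Fix a small $\xi>0$ and run $\lfloor(1-\xi)T/\Lambda\rfloor$ laps. This number tends to infinity with $n$, uniformly in $T\ge n^3$. By the weak law of large numbers, with probability tending to one, the laps finish by time $T$ and collect at least $\kappa T/n$. Jumps complete the path to a crossing. ∎

**Lemma 15.** *For every $\kappa>\kappa_0$ there are $\delta,\iota,c,C>0$, depending only on $F$ and $\kappa$, such that the following holds except with probability $Cne^{-cT/n}$. Every crossing of $(0,T]$ with $k\ge\kappa T/n$ steps has more than $\iota k$ steps with $e_t>2\delta$.*

*Proof.* By right-continuity, choose $\delta>0$ so that $\theta'=F(\underline d+2\delta)$ satisfies $(1-\theta')/\theta'>1/\kappa$. Call $t$ open if $e_t\le2\delta$. Fix $\iota_0>0$ with $(1-\iota_0)(1-\theta')/\theta'>1/\kappa$.

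Every crossing visits some $v\in\{0,\dots,L\}$ before its first step. Fix $v$, an integer $k\ge\kappa T/n$, and a set $I\subseteq\{1,\dots,k\}$ with $|I|\le\iota_0k$. Modify the greedy path from $v$ so that it takes its $j$-th step immediately when $j\in I$. By the induction in Lemma 7, it is at least as fast as any path from $v$ whose steps with index outside $I$ are open.

The number of jumps before its $k$-th step is a sum of at least $(1-\iota_0)k$ independent geometric variables with mean $(1-\theta')/\theta'$. To finish by time $T$, this sum must be at most $T/n\le k/\kappa$. By Chernoff's bound, the probability of this is at most $e^{-2c'k}$ for some $c'>0$.

Choose $\iota\le\iota_0$ with $(e/\iota)^\iota\le e^{c'}$. There are then at most $e^{c'k}$ sets $I$ of size at most $\iota k$. Summing over $I$, $v$ and $k$ proves the lemma. ∎

**Lemma 16.** *If $F(\underline d)<p/(p+h)$, there is $r_0>\underline d$ such that every best base-stock level is at least $r_0n$ for all large $n$.*

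*Proof.* In period $t$, leftover inventory is $H_t-H_{t-n}$, and lost sales are $d_t-r+H_t-H_{t-1}$. The long-run average cost of level $rn$ is therefore
$$\lambda(r)=(hn+p)\,v(r)+p(\mu-r),\qquad v(r)=\limsup_{T\to\infty}\frac{\mathbb E[H_T]}T\ge0.$$

The hypothesis says that $\kappa_0<p/h$. Choose $\kappa\in(\kappa_0,p/h)$, take $\delta,\iota$ from Lemma 15, and set $r_1=\underline d+2\delta\iota$.

At $r=r_1$, outside the exceptional event, crossings with at least $\kappa T/n$ steps have nonpositive gain. All other crossings have gain at most $(r_1-\underline d)\kappa T/n$. Since always $G\le r_1T$, it follows that $v(r_1)\le(r_1-\underline d)\kappa/n$.

A minimizer $r^*$ satisfies $p(\mu-r^*)\le\lambda(r_1)$. This rearranges to
$$r^*-\underline d\ge(r_1-\underline d)\Big(1-\frac{\kappa h}p-\frac\kappa n\Big),$$
and the right side is bounded away from zero for large $n$. ∎

## C Proof of Proposition 4

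**Part 1.** Almost surely every $w_t$ is negative, so the state $(r,\dots,r)$ is fixed. From any other state, $H$ is not constant on $[-L,0]$. Let $H^*$ be its maximum there. By (3), columns that start at $H^*$ stay at $H^*$, and the other columns stay strictly below it. So this trajectory never reaches $(r,\dots,r)$.

**Part 2.** Let $x=1$, and let demand be $0$ with probability $\gamma$ and $1$ otherwise. From a corner state, the position of the single unit decreases by one modulo $n$ in each period. The exception is position $0$, where it waits with probability $\gamma$.

Let $Z$ and $Y$ count the waits and the sales in the first $t$ periods. The final position is the initial position plus $Z-t$, modulo $n$. Also $|Y-(t-Z)/n|\le1$.

The quantity $U=(1-\gamma)Z-\gamma Y$ is a martingale in $t$, and
$$\mathbb E[U^2]=\gamma\,\mathbb E[Y]\le\gamma(t/n+1).$$
Solving for $Z$ and using $\gamma\le1/2$ gives $|Z-z_t|\le2|U|+1$, where
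$$z_t=\frac{\gamma t/n}{1-\gamma+\gamma/n}$$
does not depend on the initial position.

For $t\le L^3/(4096\gamma)$ and $L\ge50$, Chebyshev's inequality gives
$$\Pr(|U|\ge n/16)\le\frac1{16}+\frac{128}{n^2}\le\frac18.$$
Two initial positions $\lfloor n/2\rfloor$ apart thus lead to disjoint arcs of radius $n/8+1$, each with probability at least $7/8$. Hence $\bar\Delta(t)\ge3/4$.

**Part 3.** Fix $0<\epsilon<\min\{r,\mu-r\}$. Choose $\lambda>0$ with $\phi:=\mathbb E[e^{\lambda(w_1+\epsilon)}]<1$. This is possible because $w_1+\epsilon$ is bounded above and has negative mean. Let $G^+$ be the best gain in $(0,t]$ when each step gain is increased by $\epsilon$.

A crossing has at most $m=\lfloor t/n\rfloor+1$ jumps. Therefore
$$\mathbb E[e^{\lambda G^+}]\le n\sum_{k\ge0}\binom{k+m}k\phi^k=n(1-\phi)^{-(m+1)}.$$
For $t=\lfloor cL^2\rfloor$ with $c$ small, it follows that $\Pr(G^+<\epsilon n/8)\to1$.

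Consider two initial states. In the first, $H\equiv0$ on $[-L,0]$. In the second, $H_i$ is $\epsilon$ times the cyclic distance from column $i$ to column $0$. Both states lie in $\mathcal S^x$, because $\epsilon<r$.

In both, the initial values in adjacent columns differ by at most $\epsilon$. By (3), the value in each column therefore increases by an amount in $[0,G^+]$ up to time $t$.

The range of $H$ on $[t-L,t]$ is a function of $\mathbf s_{t+1}$. On the event $G^+<\epsilon n/8$, it is below $\epsilon n/8$ for the first state. For the second it is above $\epsilon\lfloor n/2\rfloor-\epsilon n/8>\epsilon n/8$. ∎

## D Proof of Theorem 5

Let $T\ge5D$. Form a random network with vertices $(i,k)$ for $-D<k\le T$, and edges $(j,k-m_{ji})\to(i,k)$ for $k\ge1$. We call $k$ the *level* of a vertex. The network is acyclic because every cycle of stations holds a token.

The sites are the vertices of positive level, with values $S_i(k)$, so $M=NT$. The entries are the vertices of nonpositive level that have an outgoing edge. The exits are the vertices of level above $T-D$. As in Lemma 6, separability of $A$ implies $\tau\le T$, since the recursion looks back at most $D$ levels.

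*Spread.* Take the part of a best crossing with levels in $(2D,T-2D]$. It is nonempty, because an edge raises the level by at most $D$. Any entry reaches a level in $[1,D]$ by one edge, and then any station by level $2D$. Using loops, it therefore reaches the start of this part. In the same way, the end of the part reaches any exit.

Service times are nonnegative, so $\operatorname{sp}(A)$ is at most the sum of all sites in the first and last $2D$ positive levels. With $W=400ND\mu$, Markov's inequality gives $\Pr(\operatorname{sp}(A)>W)\le0.01$.

*Fluctuations.* Every crossing has at least $T/(2D)$ sites. Tracing backward from the exits shows that crossings use at most $ND\Delta^k$ different sequences of $k$ sites. For a given sequence, the probability that at least half of its sites are not improvable is at most $2^k(4\Delta)^{-k}$. So, except with probability $2ND\,2^{-T/(2D)}$, every crossing has at least $m=T/(4D)$ improvable sites.

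Take $T=\lceil CN^3D^4(1+\mu/g)^2/q\rceil$ with $C$ large. Then the exceptional probability is at most $0.01$, and (5) holds. Lemmas 10 and 11 show that $A$ is separable with probability at least $0.21$. Disjoint ranges of $T$ levels are independent, so $\mathbb E[\tau]\le5T$. ∎
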